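# Single-Channel Sampling of Sparse Wideband Analog Signals with a Universal Sign Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of sign mixers, lowpass filters and uniform samplers can acquire a multiband signal below the Nyquist rate. For $2N$ bands of width at most $B$, the known uniqueness theorem requires $4N$ channels, a total rate of $4NB$, and sign patterns that are clocked at the Nyquist rate and satisfy a rank condition. This paper shows that one channel and one explicit sign sequence suffice for all multiband models at once. At any clock rate, the sequence gives stable blind sampling whenever the sampling rate exceeds twice the occupied bandwidth. For models with at least two pairs of bands, no bank of mixers is stable at or below this threshold. Long random sign patterns reach the same threshold with high probability. In the original model, a single square wave attains the rate $4NB$ exactly.

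## I. Introduction

A wideband receiver typically sees a few transmissions whose total bandwidth $\Omega$ is a small part of the monitored range. When their positions are known, stable sampling requires $\Omega$ samples per second [3]. When they are unknown, it requires $2\Omega$ [4].

With pointwise sampling, these limits can be approached in a very strong sense. Olevskii and Ulanovskii [5] and Matei and Meyer [6] constructed *universal* sets of density $R$, which stably sample every compact spectrum of measure less than $R$. Such sets are nonuniform, and they expose the analog-to-digital converter (ADC) to the full input band.

Mishali, Eldar and Tropp [1] avoided both difficulties. Each channel of their system, later named the modulated wideband converter [2], multiplies the input by a sign waveform, filters the product, and samples it uniformly. Their main result [1, Theorem 1] gives uniqueness from $4N$ channels at total rate $4NB$, provided that a matrix built from the signs has every $4N$ columns independent.

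In this paper, we prove that a single channel of that system can be made universal. For $k\neq0$, set

$$\alpha_k=(-1)^{\#\{i\ge1\;:\;3^{i!}\text{ divides }k\}},$$

and set $\alpha_0=1$. With these signs, one channel samples stably and blindly at every rate $R>2\Omega$. The sequence does not depend on the number of bands, their widths, the Nyquist rate, the clock rate or $R$. We also show that the strict inequality is necessary, prove the same threshold for random signs, and obtain the exact rate of [1] with one channel.

Section II states the problem and compares earlier guarantees. Section III analyzes the system and proves the sampling theorems. Section IV proves the matching lower bound.

## II. Formulation and Background

### A. Design Goals for Universal Sampling

Write $X(f)=\int x(t)e^{-j2\pi ft}dt$. For a set $E\subset\mathbb R$ of measure $|E|$, let $PW_E$ be the space of complex $L^2$ signals whose transform vanishes outside $E$. Let $P_E$ be the orthogonal projection onto $PW_E$.

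We use two models. Both consist of real finite-energy signals whose spectrum lies in at most $2N$ unknown subintervals of $\mathcal F=[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$.

- In $\mathcal M_B$, the model of [1], each interval has length at most $B$.
- In $\mathcal N_\Omega$, the total length is at most $\Omega$.

Thus $\mathcal M_B\subset\mathcal N_{2NB}$.

A channel with mixing function $p$ and rate $R$ outputs $y[n]=(P_W(px))(n/R)$, where $W=[-R/2,R/2]$. Its output energy is

$$\|y\|^2:=\frac1R\sum_n|y[n]|^2=\|P_W(px)\|^2 .$$

For several channels, we add the energies. A system is *stable* on a model if there is $c>0$ such that any two signals $x,x'$ in the model, with samples $y,y'$, satisfy

$$\|y-y'\|\ge c\,\|x-x'\|. \tag{1}$$

Stability implies blind uniqueness. It also bounds the reconstruction error by a multiple of the noise level, uniformly over the band locations.

We seek a system that

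1. has one channel;
2. uses one explicit sign sequence for all models; and
3. is stable at every rate at which any bank of mixers can be stable.

### B. Limitations of Existing Guarantees

The rate $4NB$ in [1] is set by the widest band. One can approach $2\Omega$ by cutting the bands into narrow pieces, but the number of channels then grows without bound. The rank condition is a hypothesis, and its direct verification is a combinatorial task.

The journal version [2] trades channels for faster ADCs and notes that the system can in principle collapse to one channel. The sensing matrix is then Toeplitz, so results on matrices with independent rows do not apply. We know of no earlier proof that a sign pattern gives this matrix the required rank at rates near the minimum. For mixers of period $1/B$, [2, Theorem 1] also lists $4N$ channels (in our notation) and a clock at about the Nyquist rate as necessary, while noting that other periods may behave differently.

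Other guarantees concern different settings. The expected isometry property of [8] is a statement about random inputs. The single-channel random demodulator [7] treats tones on a grid and has logarithmic factors in its rate. Lim and Franceschetti [10] reach twice the Landau rate asymptotically, using general linear measurements. Xiao and Wang [9] reach $2\Omega$ with a multichannel converter that assumes a minimum band width and tunes some channels to the estimated band positions.

### C. Arithmetic Tools

Let $\zeta=e^{-j2\pi/M}$. For $h$ coprime to $M$, let $\tau_h$ be the automorphism of $\mathbb Q(\zeta)$ with $\tau_h\zeta=\zeta^h$. We use three standard facts.

- A nonzero algebraic integer has a conjugate of modulus at least one.
- A prime $\ell\nmid M$ is unramified in $\mathbb Q(\zeta)$, so $\ell\mathbb Z[\zeta]$ is an intersection of prime ideals [12, Ch. 2].
- For fixed $\delta>0$, the number of primes in $(\delta M,2\delta M)$ tends to infinity with $M$.

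The *length* of a polynomial is the sum of the moduli of its coefficients. It is submultiplicative. We need Fel'dman's transcendence measure for $\pi$, in the form of [11, Theorem 2]. If $H\in\mathbb Z[z]$ is nonzero, with degree at most $d$ and length at most $L$, where $d\ge1$ and $L\ge3$, then

$$|H(\pi)|\ge\exp\{-2\cdot10^6\,d\,(\log L+d\log d)(1+\log d)\}. \tag{2}$$

## III. Universal Sampling

### A. Description

The system has one channel. Its mixing function is the *sign waveform*

$$p(t)=\alpha_k,\qquad k/f_c\le t<(k+1)/f_c,\qquad \alpha_k\in\{+1,-1\},$$

where $f_c>0$ is the clock rate. Rescaling time leaves the constant in (1) unchanged, so we take $f_c=1$ in the analysis.

Let $b\ge3$ be odd, and let $(\beta_k)$ be any $b$-periodic sign sequence. Put $L_i=b^{i!}$ and define

$$\alpha_0=\beta_0,\qquad \alpha_k=\beta_k\,(-1)^{\#\{i\ge1\;:\;L_i\mid k\}}\quad(k\ne0). \tag{3}$$

The sequence in the introduction has $b=3$ and $\beta\equiv1$. One may also start from a maximal-length or Gold sequence. Only the signs at multiples of $b$ can change.

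### B. Analysis

Define

$$\sigma(p;E,W)=\inf\{\|P_W(px)\| : x\in PW_E,\ \|x\|=1\}.$$

Let $\mathcal P(F,n,\varepsilon)$ be the family of pairs $(E,W)$ of subsets of $[-F,F]$, each a union of at most $n$ intervals, such that $|W|\ge|E|+\varepsilon$. Our aim is to bound $\sigma$ below on each such family.

Suppose first that $p$ has integer period $M$. Its Fourier coefficients are $c_0=S/M$ and $c_l=a_l/(j2\pi l)$ for $l\ne0$, where

$$S=\sum_{k=0}^{M-1}\alpha_k,\qquad a_l=(1-\zeta^l)\sum_{k=0}^{M-1}\alpha_k\zeta^{kl}. \tag{4}$$

Note that $a_l\in\mathbb Z[\zeta]$, that $\tau_ha_l=a_{hl}$, and that $|a_l|\le2M$.

As in [1], the transform of $px$ is $\tilde X(f)=\sum_lc_lX(f-l/M)$. Let $\mathbf C=[c_{r-s}]_{r,s\in\mathbb Z}$. This matrix represents multiplication by $p$ on $L^2[0,M]$, so it has norm one. Put

$$I_f=\{r:f+r/M\in W\},\qquad J_f=\{s:f+s/M\in E\},$$

and $\mathbf x(f)=(X(f+s/M))_{s\in J_f}$. For $x\in PW_E$,

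$$\|P_W(px)\|^2=\int_0^{1/M}\|\mathbf C[I_f,J_f]\,\mathbf x(f)\|^2df,\qquad \|x\|^2=\int_0^{1/M}\|\mathbf x(f)\|^2df. \tag{5}$$

Let $\Gamma(Y)$ be the Toeplitz matrix with an indeterminate $Y$ on the diagonal and entries $a_{r-s}/(r-s)$ elsewhere. Then

$$j2\pi\mathbf C=\Gamma(j2\pi S/M).$$

Let $\Gamma_Q(Y)$ be the submatrix with rows and columns $0,\dots,Q$. We call $p$ *$Q$-regular*, for the period $M$, if no minor of $\Gamma_Q(Y)$ is the zero polynomial.

Regularity involves only the first $Q$ harmonics of $p$, whereas the matrices in (5) have size proportional to $M$. The key lemma says that a fixed $Q$ controls all of them. As in proofs of Chebotarëv's theorem [13], we reduce a determinant modulo a prime ideal. Here the prime comes from the denominators $r-s$, rather than from $M$.

**Lemma 1 (Low harmonics suffice).** *Given $F,n,\varepsilon$, there are $Q$ and $M_0$ with the following property. If $M\ge M_0$ is odd and $p$ is an $M$-periodic, $Q$-regular sign waveform, then*

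$$\sigma(p;E,W)\ge e^{-M^6}\qquad\text{for all }(E,W)\in\mathcal P(F,n,\varepsilon).$$

**Proof.** Put $\delta=\varepsilon/(4n)$ and $Q=\lceil2F/\delta\rceil$. Throughout, $M$ is large, and implied constants depend only on $F,n,\varepsilon$.

*Step 1: choice of a prime.* The product of all minors of $Q!\,\Gamma_Q(Y)$ is a nonzero polynomial over $\mathbb Z[\zeta]$. Let $\theta$ be its leading coefficient. By (4), every conjugate of $\theta$ has modulus at most $M^D$, for an integer $D$ depending only on $Q$.

At most $D$ rational primes larger than $\delta M$ divide $\theta$ in $\mathbb Z[\zeta]$. Otherwise, dividing by $D+1$ of them would give a nonzero algebraic integer whose conjugates all have modulus at most $\delta^{-D-1}/M<1$. Also, at most one prime larger than $\delta M$ divides $M$.

Hence there is a prime $\ell\in(\delta M,2\delta M)$, with $\ell>Q$, that divides neither $M$ nor $\theta$. It does not divide $\tau_\ell\theta$ either. Since $\ell$ is unramified, some prime ideal $\mathfrak p$ contains $\ell$ but not $\tau_\ell\theta$. Consequently,

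$$\text{every minor of }\tau_\ell\Gamma_Q(Y)\text{ is a nonzero polynomial modulo }\mathfrak p. \tag{6}$$

*Step 2: rank.* Fix $(E,W)$ and $f$, and write $I=I_f$, $J=J_f$. We may assume that $J$ is nonempty. All differences of indices in $I\cup J$ have modulus at most $2FM\le\ell Q$.

Consider the matrix $\ell\,\Gamma(Y/\ell)[I,J]$. Its $(r,s)$ entry is

- $Y$, if $r=s$;
- $a_{\ell u}/u=\tau_\ell(a_u/u)$, if $r-s=\ell u$ with $0<|u|\le Q$;
- $\ell a_{r-s}/(r-s)$, if $\ell\nmid r-s$.

All denominators are coprime to $\ell$, so the matrix can be reduced modulo $\mathfrak p$. Entries of the third kind become zero. The reduced matrix therefore splits into blocks, one for each residue class of the indices modulo $\ell$. Each block is a submatrix of $\tau_\ell\Gamma_Q(Y)$ modulo $\mathfrak p$.

The rows of a block correspond to the points of $W$ in a progression of step $\lambda=\ell/M<2\delta$. Its columns correspond to the points of $E$ in the same progression. The number of rows minus the number of columns is thus at least

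$$\left(\frac{|W|}\lambda-n\right)-\left(\frac{|E|}\lambda+n\right)\ge\frac{\varepsilon}{2\delta}-2n=0.$$

By (6), each block has full column rank. It follows that $\Gamma(Y)[I,J]$ has a nonzero minor $\Delta(Y)=\det\Gamma(Y)[I',J]$ of order $k=\#J\le2FM+1$.

*Step 3: size of the minor.* Since $M$ is odd, $S\neq0$. With $\Lambda=\lceil2FM\rceil!$, the polynomial

$$G(z)=(M\Lambda)^k\,\Delta(2jSz/M)$$

is therefore nonzero. It has coefficients in $\mathbb Z[\zeta,j]$ and degree at most $k$. Each of its conjugates has length at most

$$k!\,(2M^2\Lambda)^k=\exp O(M^2\log M).$$

Multiply the images of $G$ under the at most $2M$ automorphisms of $\mathbb Q(\zeta,j)$. The result is a nonzero $H\in\mathbb Z[z]$ of degree $O(M^2)$ and length $\exp O(M^3\log M)$. By (2),

$$|H(\pi)|\ge\exp(-O(M^5\log^2M)).$$

The factors other than $G(\pi)$ have total modulus at most $\exp O(M^3\log M)$. Moreover, $G(\pi)=(j2\pi M\Lambda)^k\det\mathbf C[I',J]$. Hence $|\det\mathbf C[I',J]|\ge e^{-M^6}$.

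All singular values of $\mathbf C[I',J]$ are at most one, so the smallest is at least $e^{-M^6}$. Now apply (5). ∎

The next lemma produces regular waveforms. Its proof is a classical zero count based on Rolle's theorem, as in Pólya [14].

**Lemma 2 (One reversed sign).** *Let $p_0$ be an $L$-periodic sign waveform, and let $M$ be an odd integer divisible by $L$, with $M/L>Q$. Reverse the sign of $p_0$ on $[0,1)+M\mathbb Z$. The resulting waveform is $Q$-regular for the period $M$.*

**Proof.** For the period $M$, the waveform $p_0$ contributes only to harmonics divisible by $M/L$. Thus, with one fixed choice of sign,

$$c_l=\pm\frac2M\,e^{-j\pi l/M}\operatorname{sinc}(l/M),\qquad 0<|l|\le Q,$$

where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. At $Y=\pm j4\pi/M$, the matrix $\Gamma_Q(Y)$ equals $[\operatorname{sinc}(u_r-u_s)]$ up to nonzero row and column factors. Here $u_r=(r-Q/2)/M\in(-\frac12,\frac12)$. It suffices to show that this real matrix has no vanishing minor.

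Suppose that a minor of order $q$, with column set $J$, vanishes. Then a nontrivial real combination

$$\phi(u)=\sum_{s\in J}\lambda_s\operatorname{sinc}(u-u_s)$$

has $q$ distinct zeros in $(-\frac12,\frac12)$. The function $\phi$ is not identically zero, because its Fourier transform is a nontrivial exponential sum on an interval. Therefore

$$\psi(u)=\phi(u)\prod_{s\in J}(u-u_s)=A_1(u)\cos\pi u+A_2(u)\sin\pi u$$

is nonzero and has at least $2q$ zeros in $(-\frac12,\frac12)$, counted with multiplicity. The real polynomials $A_1,A_2$ have maximal degree $d\le q-1$.

The function $w(u)=\cos\pi u$ is positive on this interval, and

$$\psi''+\pi^2\psi=w^{-1}\big(w^2(\psi/w)'\big)'.$$

By Rolle's theorem, the map $\psi\mapsto\psi''+\pi^2\psi$ loses at most two zeros. It also lowers the maximal degree of $A_1,A_2$ by exactly one, as long as that degree is positive. After $d$ applications, we have a nonzero combination of $\cos\pi u$ and $\sin\pi u$ with at least two zeros in an open interval of length one. This is impossible. ∎

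Finally, stability survives arbitrary sign changes on a sufficiently sparse grid. These changes are not small in operator norm. We suppress them with a slowly varying multiplier that vanishes to high order on the grid.

**Lemma 3 (Sparse changes).** *Let $p,p'$ be sign waveforms that agree outside $Z=[0,1)+L\mathbb Z$, where $L$ is a positive integer. Suppose that*

$$E^+:=E+[-\eta,\eta]\subset[-F,F],\qquad W^-+[-\eta,\eta]\subset W,\qquad \sigma(p;E^+,W^-)\ge\sigma_0>0.$$

*If a positive integer $d$ satisfies*

$$d\le2\eta L,\qquad \frac{(2\pi F)^d}{(d-1)!}\le\frac{\sigma_0}4, \tag{7}$$

*then $\sigma(p';E,W)\ge\frac12\sigma_0\,(2\lceil2FL\rceil)^{-d}$.*

**Proof.** Let $x\in PW_E$, $g(t)=\sin^d(\pi t/L)$ and $u=gx$. The function $g$ is a combination of exponentials with frequencies in $[-\eta,\eta]$, and the moduli of its coefficients sum to one. Hence $u\in PW_{E^+}$ and

$$\|P_{W^-}(p'u)\|\le\|P_W(p'x)\|.$$

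The entire function $u$ vanishes to order at least $d$ at each $a\in L\mathbb Z$. By Taylor's formula,

$$|u(t)|\le\frac1{(d-1)!}\int_a^{a+1}|u^{(d)}(s)|\,ds,\qquad a\le t\le a+1.$$

Apply Cauchy–Schwarz, sum over $a$, and use $\|u^{(d)}\|\le(2\pi F)^d\|u\|$. This gives $\|1_Zu\|\le\frac14\sigma_0\|u\|$. Therefore

$$\sigma_0\|u\|\le\|P_{W^-}(pu)\|\le\|P_{W^-}(p'u)\|+2\|1_Zu\|\le\|P_W(p'x)\|+\tfrac12\sigma_0\|u\|.$$

It remains to bound $\|u\|$ below. Put $K=\lceil2FL\rceil$ and $z(t)=e^{j2\pi t/L}$. For $v\in PW_{[-F,F]}$, the signals $v$ and $z^Kv$ are orthogonal. Since $|1-z^K|\le K|1-z|$,

$$\|v\|\le\|(1-z^K)v\|\le2K\,\|\sin(\pi t/L)\,v\|.$$

Applying this $d$ times, starting from $v=x$, yields $\|u\|\ge(2K)^{-d}\|x\|$. ∎

### C. Parameter Selection and Stable Recovery

We can now prove the main result. The idea of reaching universality through successive periodic approximations comes from [5]. There the sampling points are moved slightly at each stage, an operation that clocked signs do not allow.

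**Theorem 1 (Universal stability).** *Let $p$ be the waveform with signs (3) and any clock rate. For all $F>0$, $n\ge1$ and $\varepsilon>0$,*

$$\inf\{\sigma(p;E,W):(E,W)\in\mathcal P(F,n,\varepsilon)\}>0. \tag{8}$$

*In particular, for every $R>0$, the single channel of rate $R$*

1. *is stable on $\mathcal N_\Omega$ whenever $R>2\Omega$, for all $N$ and $f_{\rm NYQ}$;*
2. *is stable on $PW_E$ for every compact set $E$ with $|E|<R$;*
3. *distinguishes any two finite-energy signals whose spectra lie in compact sets, each of measure less than $R/2$.*

**Proof.** Put $\eta=\varepsilon/(8n)$ and $F'=F+\eta$. Let $Q$ and $M_0$ be given by Lemma 1 for $(F',n,\varepsilon/2)$.

For $(E,W)\in\mathcal P(F,n,\varepsilon)$, let $E^+=E+[-\eta,\eta]$. Obtain $W^-$ by trimming a closed piece of length $\eta$ from both ends of each component of $W$. Each operation changes the measure by at most $2n\eta$, so $(E^+,W^-)\in\mathcal P(F',n,\varepsilon/2)$.

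Let $p_i$ be the $L_i$-periodic waveform with signs

$$\beta_k(-1)^{\#\{1\le h\le i\;:\;L_h\mid k\}}.$$

It arises from $p_{i-1}$ by reversing the sign on $[0,1)+L_i\mathbb Z$. For large $i$, we have $L_i/L_{i-1}>Q$ and $L_i\ge M_0$. Lemmas 2 and 1 then give

$$\sigma(p_i;E^+,W^-)\ge e^{-d},\qquad d=L_i^6 .$$

The waveforms $p$ and $p_i$ agree outside $[0,1)+L_{i+1}\mathbb Z$, and $L_{i+1}=L_i^{\,i+1}$. For large $i$,

$$d\le2\eta L_{i+1},\qquad \frac{(2\pi F')^d}{(d-1)!}\le\frac{e^{-d}}4 .$$

Fix an $i$ meeting all these requirements. It depends only on $b,F,n,\varepsilon$. Lemma 3 gives

$$\sigma(p;E,W)\ge\tfrac12e^{-d}\,(2\lceil2F'L_{i+1}\rceil)^{-d},$$

which proves (8).

Now take $W=[-R/2,R/2]$. The difference of two signals in $\mathcal N_\Omega$ has its spectrum in at most $4N$ intervals of total length at most $2\Omega$. Claim 1 is therefore (8) with $n=4N$, $\varepsilon=R-2\Omega$ and $F=\max(f_{\rm NYQ},R)/2$.

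A compact set of measure less than $R$ is covered by finitely many intervals of total length less than $R$. This gives claim 2. Claim 3 follows by applying claim 2 to the union of the two sets. ∎

Theorem 1 covers $\mathcal M_B$ at every rate above $4NB$. When $B$ is known, the endpoint is attained by a much simpler waveform. Its sensing matrix is a Cauchy matrix, whose minors are classically known to be nonzero.

**Theorem 2 (Exact rate).** *Use one channel with*

1. *signs $\alpha_k=(-1)^k$ and clock rate $f_c=B$;*
2. *rate $R=qB$, where $q=4N$ for unknown band locations and $q=2N$ for known ones.*

*Then (1) holds on $\mathcal M_B$, or respectively on its signals with the given band locations, with*

$$c=\frac1{\pi qK^{2q-1}},\qquad K=\frac{f_{\rm NYQ}+R}{2B}.$$

**Proof.** Normalize $B=1$, and let $x$ be the difference of two admissible signals. Its spectrum lies in $q$ intervals of length at most one. By (4) with $M=2$, we have $c_l=2/(j\pi l)$ for odd $l$ and $c_l=0$ for even $l$. Hence

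$$j\pi\tilde X(f+z)=\rho_f(z):=\sum_{s\in\mathbb Z}\frac{X(f+s)}{z-s},\qquad z\in\mathbb Z+\tfrac12 .$$

For almost every $f\in[0,1)$, the set $J$ of indices with $X(f+s)\ne0$ has $k\le q$ elements. Also, exactly $q$ half-integers $z$ satisfy $f+z\in[-q/2,q/2]$. Choose a set $I$ of $k$ of these.

The function $\rho_f(z)\prod_{s\in J}(z-s)$ is a polynomial of degree less than $k$. Interpolating it on $I$ and evaluating at $s\in J$ gives

$$X(f+s)=\sum_{z\in I}\rho_f(z)\,\frac{\prod_{s'\in J}(z-s')\prod_{z'\in I\setminus\{z\}}(s-z')}{\prod_{s'\in J\setminus\{s\}}(s-s')\prod_{z'\in I\setminus\{z\}}(z-z')}.$$

Each denominator is a nonzero integer. Each of the $2k-1$ factors in a numerator has modulus at most $K$, and $K\ge1$. Thus

$$\sum_s|X(f+s)|^2\le(\pi qK^{2q-1})^2\sum_{z\in I}|\tilde X(f+z)|^2 .$$

Integration over $f$ completes the proof. ∎

For example, [1] simulates $N=3$, $B=40$ MHz and $f_{\rm NYQ}=10$ GHz. Its theorem requires twelve channels clocked at 10 GHz, with total rate 480 MHz. Theorem 2 reaches that rate with one channel clocked at 40 MHz. If the three transmissions have widths 40, 5 and 5 MHz, then $\Omega=100$ MHz, and Theorem 1 permits every rate above 200 MHz.

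### D. Random Signs

Random periodic patterns are the choice suggested in [1]. Lemma 1 shows that they also work in a single channel, with no logarithmic loss in the rate. We use the decoupling method of Costello, Tao and Vu [15] and an observation of Odlyzko [16]. Below, $\varphi$ is Euler's function, so the failure probability is exponentially small in $M$ for prime $M$.

**Theorem 3 (Random patterns).** *Fix the clock rate and $F,n,\varepsilon$. There are $C,\gamma>0$ such that the following holds for every odd $M$. If $\alpha_0,\dots,\alpha_{M-1}$ are independent uniform signs, repeated periodically, then with probability at least $1-Ce^{-\gamma\varphi(M)}$,*

$$\sigma(p;E,W)\ge e^{-M^6}\qquad\text{for all }(E,W)\in\mathcal P(F,n,\varepsilon).$$

*In particular, for a fixed model $\mathcal N_\Omega$ and any fixed $R>2\Omega$, the channel is stable with probability tending to one.*

**Proof.** Take $Q$ and $M_0$ from Lemma 1. By enlarging $C$, we may assume $M>\max(M_0,2Q)$. It suffices to bound the probability that $p$ is not $Q$-regular.

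*Step 1: reduction to one polynomial.* A Toeplitz matrix $[y_{r-s}]$ in independent indeterminates has no vanishing minor. Indeed, in the minor with rows $I$ and columns $J$, the variable $y_{\max I-\min J}$ occurs once, and its cofactor is nonzero by induction.

Multiply all minors with indices in $\{0,\dots,Q\}$, and take a nonzero coefficient of a power of $y_0$. Then substitute $y_s=(1-\zeta^s)z_s/s$ for $0<|s|\le Q$. We obtain a nonzero polynomial $\Psi$ in $2Q$ variables over $\mathbb K=\mathbb Q(\zeta)$. Its degree is at most some $D\ge1$ depending only on $Q$. By (4), $p$ is regular whenever

$$\Psi\Big(\sum_{k=0}^{M-1}\alpha_k\mathbf v_k\Big)\neq0,\qquad \mathbf v_k=(\zeta^{ks})_{0<|s|\le Q}.$$

Split $\{0,\dots,M-1\}$ into $D$ blocks of consecutive integers, each of size at least $\lfloor M/D\rfloor$. Let $V_1,\dots,V_D$ be the corresponding independent partial sums of $\alpha_k\mathbf v_k$.

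*Step 2: hyperplanes.* Put $\kappa=\lfloor\varphi(M)/(4Q^3D)\rfloor$. We claim that each $V_d$ lies in any given affine hyperplane of $\mathbb K^{2Q}$ with probability at most $2^{-\kappa}$.

Choose units $h_1,\dots,h_\kappa$ modulo $M$ such that the $2Q\kappa$ residues $h_is$, with $0<|s|\le Q$, are distinct. A greedy choice works. Each congruence $h's'\equiv hs$ has at most $Q$ solutions $h'$, so each chosen unit excludes at most $4Q^3$ candidates.

A hyperplane equation has the form

$$\sum_k\alpha_k\sum_s\lambda_s\zeta^{ks}=\mu,\qquad\lambda\ne0,$$

where $k$ runs over the block. Applying $\tau_{h_1},\dots,\tau_{h_\kappa}$ gives $\kappa$ equations for the signs. Their coefficient vectors are nonzero combinations of disjoint groups of the vectors $(\zeta^{kh_is})_k$.

The block contains at least $2Q\kappa$ consecutive integers, so these Vandermonde vectors are independent. The equations therefore have rank $\kappa$. They determine $\kappa$ of the signs from the others, which proves the claim.

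*Step 3: decoupling.* Let $\rho_d$ be the supremum of $\Pr[\Phi(V_1+\dots+V_d)=0]$ over nonzero polynomials $\Phi$ over $\mathbb K$ of degree at most $d$. Then $\rho_0=0$.

For $d\ge1$, take a nonconstant $\Phi$. Put $U=V_1+\dots+V_{d-1}$, and let $V_d'$ be an independent copy of $V_d$. Conditioning on $U$ and applying Cauchy–Schwarz gives

$$\Pr[\Phi(U+V_d)=0]^2\le\Pr[\Phi(U+V_d)-\Phi(U+V_d')=0].$$

For fixed $V_d,V_d'$, the difference is a polynomial in $U$ of degree at most $d-1$. If it is the zero polynomial, then $\Phi$ is invariant under translation by all integer multiples of $V_d-V_d'$. Its derivative in that direction then vanishes identically.

Such directions form a proper subspace of $\mathbb K^{2Q}$, so Step 2 bounds the probability of this event by $2^{-\kappa}$. Hence

$$\rho_d^2\le2^{-\kappa}+\rho_{d-1}.$$

By induction, $\rho_D\le2\cdot2^{-\kappa/2^D}$, as required. ∎

## IV. Optimality of the Rate

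We now show that $R>2\Omega$ cannot be weakened to $R\ge2\Omega$, even with many channels and arbitrary bounded mixers. The proof refines Landau's method of counting dimensions per unit time [3], which also underlies the non-strict bound for pointwise sampling in [4].

**Theorem 4 (Converse).** *Let $N\ge2$ and $0<2\Omega<f_{\rm NYQ}$. Consider $m$ channels of total rate $R$, with real measurable mixing functions $|p_i|\le1$, periodic or not. If (1) holds on $\mathcal N_\Omega$, then*

$$R\ge2\Omega+\frac{c^2}{m}\,(f_{\rm NYQ}-2\Omega).$$

**Proof.** Let $W_i$ be the passbands, and set $Tx=(P_{W_i}(p_ix))_{i=1}^m$. Then $\|T\|^2\le m$.

*Step 1: test spectra.* Fix $w\in(\Omega,2\Omega)$ and put $E_0=[-w/2,w/2]$. Partition $\mathcal F\setminus E_0$ into finitely many sets $E_k$, $k\ge1$. Take each to be a pair of mirror-image intervals of total length at most $2\Omega-w$.

A real signal in $PW_{E_0\cup E_k}$ is a difference of two signals in $\mathcal N_\Omega$. One has spectrum in $[-\Omega/2,\Omega/2]$, and the other in the four remaining intervals. Since $T$ preserves real signals, we may treat real and imaginary parts separately to obtain

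$$\|Tx\|\ge c\|x\|,\qquad x\in PW_{E_0\cup E_k}. \tag{9}$$

Thus $G=P_{E_0}T^*TP_{E_0}+\mathrm{Id}-P_{E_0}$ is positive and invertible. The operator $U=TP_{E_0}G^{-1/2}$ satisfies $U^*U=P_{E_0}$, and $UU^*$ projects onto $T(PW_{E_0})$.

Let $\Pi=\bigoplus_iP_{W_i}-UU^*$, which is an orthogonal projection. By (9), for $x\in PW_{E_k}$ with $k\ge1$,

$$\|\Pi Tx\|=\inf_{x_0\in PW_{E_0}}\|T(x-x_0)\|\ge c\|x\|. \tag{10}$$

*Step 2: dimension per unit time.* Let $\chi_t$ be multiplication by $1_{[0,t]}$. Using the Hilbert–Schmidt norm, put

$$\nu_t(A)=t^{-1}\|A\chi_t\|_{\rm HS}^2 .$$

Then $\nu_t(P_E)=|E|$. Call a bounded operator $A$ *local* if $\|\chi_tA-A\chi_t\|_{\rm HS}=o(\sqrt t)$ as $t\to\infty$.

Bounded multiplications are local. So is $P_E$ when $|E|<\infty$. Indeed, its convolution kernel $h$ lies in $L^2$, and dominated convergence gives

$$\|\chi_tP_E-P_E\chi_t\|_{\rm HS}^2=2\int\min(|s|,t)\,|h(s)|^2ds=o(t).$$

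Sums, products and adjoints of local operators are local. So is $G^{-1/2}$. To see this, expand it in the binomial series in $A=\mathrm{Id}-G/\|G\|$, where $\|A\|<1$. The commutator of $\chi_t$ with $A^r$ has Hilbert–Schmidt norm at most $r\|A\|^{r-1}$ times that of its commutator with $A$.

Hence $U$ and $\Pi$ are local. Finally, $\|A^*\chi_t\|_{\rm HS}=\|\chi_tA\|_{\rm HS}$, so

$$\nu_t(A^*)=\nu_t(A)+o(1)\quad\text{whenever }A\text{ is local and }\nu_t(A)=O(1). \tag{11}$$

*Step 3: counting.* We have $\nu_t(U)=w$ and $\nu_t(UU^*)=\nu_t(U^*)$. By (11),

$$\nu_t(\Pi)=R-w+o(1).$$

Put $A_k=\Pi TP_{E_k}$. By (10), $c^2|E_k|\le\nu_t(A_k)\le m|E_k|$. Using (11) and the disjointness of the sets $E_k$,

$$c^2(f_{\rm NYQ}-w)\le\sum_{k\ge1}\nu_t(P_{E_k}T^*\Pi)+o(1)\le m\,\nu_t(\Pi)+o(1)=m(R-w)+o(1).$$

Let $t\to\infty$, and then let $w\uparrow2\Omega$. ∎

There is no conflict with Theorem 2. The proof uses the freedom to distribute the bandwidth unevenly, which $\mathcal N_{2NB}$ allows and $\mathcal M_B$ does not.

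## V. Conclusions

For $N\ge2$ and $2\Omega<f_{\rm NYQ}$, a bank of mixers that samples $\mathcal N_\Omega$ stably at total rate $R$ exists if and only if $R>2\Omega$. Whenever such a bank exists, one channel driven by the fixed sequence (3) suffices, at any clock rate. In the model of [1], one square wave gives stability at exactly $4NB$. Multiple channels, a Nyquist-rate clock and a rank hypothesis are therefore all unnecessary.

These results determine the rate threshold, but not the best noise gain. The stability constants proved here are very small and depend on the model. The analysis also assumes ideal sign transitions, so the mixer must remain wideband even when its clock is slow. Better constants, and efficient reconstruction for the sequence (3), remain open.
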